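# Hamiltonian Monte Carlo with Chebyshev Integration Time Is the Square Root of Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The integration time is the main tuning parameter of Hamiltonian Monte Carlo (HMC), and its best value depends on both the target and the quantity being estimated. Wang and Wibisono proposed integration times built from the roots of Chebyshev polynomials and proved acceleration for Gaussian targets. We show that this one schedule is nearly optimal for every observable of every smooth strongly log-concave target.

Let the potential be $L$-smooth with condition number $\kappa$, and let $-A$ be the generator of the Langevin diffusion. We prove that the Dirichlet form of ideal HMC with Chebyshev times is equivalent, up to universal constants, to that of $\sqrt A/(\sqrt L+\sqrt A)$. Thus the square-root speed-up holds throughout the spectrum. For every observable, the integration time per effective sample is within $O(\log\kappa)$ of that of HMC with the best distribution of integration times for that observable, and the logarithm is necessary. It can be smaller by a factor $\kappa^{1/4}/\log\kappa$ than that of optimally tuned randomized HMC or kinetic Langevin dynamics. Finally, $K$ iterations estimate the mean of a target with covariance $\Sigma$ to squared error $O(\sqrt L\operatorname{tr}(\Sigma^{3/2})/K)$, as they would if the target were Gaussian.

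## 1 Introduction

Markov chain Monte Carlo is mostly used to estimate expectations under a distribution $\nu\propto e^{-f}$, and HMC is one of its standard tools. Suppose that $f$ is $L$-smooth and $m$-strongly convex, and let $\kappa=L/m$. With a short constant integration time, ideal HMC relaxes in order $\kappa$ iterations [CV19]. Wang and Wibisono [WW23] reduced this to $\sqrt\kappa$ for Gaussian targets by using Chebyshev integration times. They also measured larger effective sample sizes on non-Gaussian targets, and conjectured that the schedule helps for all smooth strongly log-concave ones.

Acceleration is now well understood for other schemes. Randomized HMC [M89, BS17] was analyzed for Gaussians in [J23, AGS24]. For general strongly log-concave targets, it relaxes in time $O(1/\sqrt m)$ in $L^2$ [LW22], as does kinetic Langevin dynamics [CLW23]. For randomized HMC, the rate extends to relative entropy [MSWW26] and, given a Lipschitz Hessian, to the Metropolized algorithm [B26]. No lift of the Langevin diffusion gains more than a square root in relaxation time [EL24].

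These rates describe the slowest mode, and they are attained by trajectories of length about $1/\sqrt m$. Such trajectories are wasteful for a quantity that decorrelates sooner. Already for Gaussians, the best tuning depends on the observable [KP01], while in practice one run must serve many observables. Can a single choice of integration times be nearly optimal for all of them, on every target?

We show that the schedule of [WW23], in uniformly random order, is such a choice. A fraction of about $1/(t\sqrt L)$ of its times exceed $t$, so it spends the same total time at each dyadic scale. For a Gaussian mode of frequency $\omega$, the identity $\int_0^\infty(1-\cos\omega t)\,t^{-2}dt=\pi\omega/2$ then turns the Langevin eigenvalue $\omega^2$ into its square root. Theorem 1 proves this relation, as a two-sided operator inequality, for every smooth strongly log-concave target. Theorem 2 deduces a variance bound for every observable, and Theorem 3 evaluates it for the mean. Theorem 4 gives lower bounds for competing samplers that hold target by target and observable by observable.

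Spending equal effort at all scales is the idea behind the universal restart strategy of [LSZ93]. Thermostats that serve a broad range of harmonic frequencies were designed in [CBP10], and [B26] compares integration-time distributions through their Fourier transforms. Our analysis of the mean builds on the moment-map proofs [CK26, L26] of the thin-shell theorem [KL25].

## 2 Preliminaries

Throughout, $f\in C^\infty(\mathbb R^d)$ and $mI\preceq\nabla^2f\preceq LI$ with $m>0$. No bound on higher derivatives is assumed. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $L^2_0$ is the subspace of mean-zero functions. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equivalence up to such constants.

### 2.1 Hamiltonian Monte Carlo

Let $\mathrm{HMC}_t(x,v)$ be the time-$t$ flow of $\dot x=v$, $\dot v=-\nabla f(x)$. It preserves $\mu=\nu\otimes N(0,I_d)$.

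> **Algorithm 1 (Ideal HMC).** The input is a point $x_0$, times $\eta_1,\dots,\eta_K$ and a permutation $\sigma$ of $[K]$. For $k=1,\dots,K$, draw $\xi_k\sim N(0,I_d)$ and let $x_k$ be the position of $\mathrm{HMC}_{\eta_{\sigma(k)}}(x_{k-1},\xi_k)$.

Composition with the flow is a unitary group $e^{itD}$ on $L^2(\mu)$, where $iD=v\cdot\nabla_x-\nabla f\cdot\nabla_v$. Let $\Pi$ be the projection that averages over $v$. By time reversibility, one iteration with time $t$ has the self-adjoint transition operator $P_tg=\Pi\cos(tD)g$.

For $g\in L^2(\nu)$, let $s_g$ be the spectral measure of $|D|$ at $g$, and define $N_t(g)^2=\|g\|^2-\|P_tg\|^2$. Since $\Pi$ is a contraction,

$$\langle g,(I-P_t)g\rangle=\int(1-\cos t\omega)\,ds_g(\omega),\qquad N_t(g)^2\ge\int\sin^2(t\omega)\,ds_g(\omega).\tag{1}$$

### 2.2 The Langevin operator

Let $A=-\Delta+\nabla f\cdot\nabla$, so that $\langle g,Ag\rangle=\|\nabla g\|^2$. We use the following standard facts [BGL14]. The space $C_c^\infty$ is a core for $A$, and $A\succeq m$ on $L^2_0$. The spectrum of $A$ is discrete, so $H^1(\nu)$ embeds compactly in $L^2(\nu)$. By convexity of $f$, Bochner's formula gives $\mathbb E_\nu\|\nabla^2g\|_F^2\le\|Ag\|^2$.

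For $T>0$, define

$$R_T(g)=\langle g,(I+T^2A)^{-1}g\rangle,\qquad Q_T(g)=\|g\|^2-R_T(g)=\inf_{h}\big\{\|g-h\|^2+T^2\|\nabla h\|^2\big\}.\tag{2}$$

The infimum may be taken over $H^1(\nu)$ or over $C_c^\infty$. For $g\in L^2_0$,

$$\langle g,A^{-1/2}g\rangle=\frac2\pi\int_0^\infty R_T(g)\,dT.\tag{3}$$

The next lemma compares the frequencies of the flow with the spectrum of $A$. Its proof, in Appendix A, uses Bochner's formula as in the theory of hypocoercivity [DMS15, CLW23].

**Lemma 1.** *For every $T>0$ and $g\in L^2(\nu)$,*
$$\frac13Q_T(g)\le\int\frac{T^2\omega^2}{1+T^2\omega^2}\,ds_g(\omega)\le Q_T(g).$$

### 2.3 Chebyshev roots

Fix $\hat m\in[0,m]$ and put $u_k=(k-\frac12)/K$. The Chebyshev roots and integration times are

$$r_k=\frac{L+\hat m}2-\frac{L-\hat m}2\cos(\pi u_k),\qquad\eta_k=\frac{\pi}{2\sqrt{2r_k}}.\tag{4}$$

The schedule of [WW23] has $\hat m=m$. The choice $\hat m=0$ gives times that do not depend on $m$. Since $r_k=\hat m+(L-\hat m)\sin^2(\pi u_k/2)$,

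$$\max\{\hat m,Lu_k^2\}\le r_k\le\hat m+\tfrac{\pi^2}4Lu_k^2.\tag{5}$$

Hence the total integration time satisfies

$$\mathcal T:=\sum_{k=1}^K\eta_k\le\frac{CK}{\sqrt L}\log\big(2\min\{K,L/\hat m\}\big).\tag{6}$$

By the upper bound in (5), the logarithm is really present, although it is missing from the estimate in [WW23, Appendix D].

## 3 Chebyshev integration time beyond Gaussians

Let $\bar P=\frac1K\sum_kP_{\eta_k}$ be the kernel of one iteration with a uniformly chosen Chebyshev time, and let

$$S=\frac{\sqrt A}{\sqrt L+\sqrt A}.$$

**Theorem 1.** *If $K\ge12\sqrt\kappa$, then $cS\preceq I-\bar P\preceq CS$.*

In particular, if $\lambda_n$ is the $n$-th eigenvalue of $A$, the $n$-th min–max value of $I-\bar P$ is of order $\min\{1,\sqrt{\lambda_n/L}\}$, uniformly in $n$, $d$ and $f$. Earlier acceleration results correspond to the first nonzero eigenvalue.

The proof relies on two lemmas. The frequencies of the flow are unbounded, so trigonometric estimates for finitely many times cannot control them all. The first lemma shows that one short time controls all high frequencies.

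**Lemma 2.** *If $1\le t\sqrt L\le1.3$, then $Q_{1/\sqrt L}(g)\le36\,N_t(g)^2$ for all $g\in L^2(\nu)$.*

For the second lemma, let $J=\lfloor\log_2\sqrt\kappa\rfloor$ and define the disjoint blocks

$$B_0=\{k:u_k>2/3\},\qquad B_j=\{k:2^{-j-1}<u_k\le2^{-j}\}\quad(1\le j\le J).$$

If $K\ge12\sqrt\kappa$, then $|B_j|\ge2^{-j}K/4$ for $0\le j\le J$. Call a subset of $[K]$ *balanced* if it contains at least a quarter of each block.

**Lemma 3.** *There is a universal $c_0\in(0,1]$ such that, if $K\ge12\sqrt\kappa$ and $\mathcal I$ is balanced, then*
$$\frac1{|\mathcal I|}\sum_{k\in\mathcal I}N_{\eta_k}(g)^2\ge c_0\langle g,Sg\rangle\qquad\text{for all }g\in L^2(\nu).$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.* Rescale so that $L=1$. Since $I-P_t\succeq\frac12(I-P_t^2)$, the lower bound follows from Lemma 3 with $\mathcal I=[K]$.

For the upper bound, (5) gives $\eta_k\le CK/k$, so

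$$\frac1K\sum_k(1-\cos\eta_k\omega)\le\int_0^1\min\{2,C\omega^2/u^2\}\,du\le C\min\{1,\omega\}.$$

Moreover,

$$\int_1^\infty\frac{T^2\omega^2}{1+T^2\omega^2}\frac{dT}{T^2}=\omega\arctan\frac1\omega\asymp\min\{1,\omega\}\asymp\frac\omega{1+\omega}.$$

By (1) and Lemma 1, $\langle g,(I-\bar P)g\rangle\le C\int_1^\infty Q_T(g)\,T^{-2}dT\le C\langle g,Sg\rangle$. ∎

The same argument gives $I-P_\eta\asymp A/(L+A)$ for the constant time $\eta=\pi/(2\sqrt{2L})$, the baseline in [WW23]. Since the square root is operator monotone, Theorem 1 can also be written as $I-\bar P\asymp\sqrt{I-P_\eta}$.

We now turn to Algorithm 1 itself, which uses each time exactly once. For $g\in L^2_0$, define

$$\Lambda(g)=\frac{\|g\|^2}{\sqrt L}+\langle g,A^{-1/2}g\rangle=\frac{\langle g,S^{-1}g\rangle}{\sqrt L}.$$

**Theorem 2.** *There is a universal $C_0$ with the following property. Run Algorithm 1 with the times (4), a uniformly random $\sigma$, and $K\ge C_0\sqrt\kappa\log(2\kappa)$.*

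*(a) If $x_0\sim\nu$, then for every $g\in L^2_0$,*
$$\mathbb E\Big(\frac1K\sum_{k=1}^Kg(x_k)\Big)^2\le\frac{C\sqrt L\,\Lambda(g)}K.$$

*(b) If $x_0\sim\rho_0$ and $\rho_K$ is the law of $x_K$ given $\sigma$, then*
$$\mathbb E_\sigma\,\chi^2(\rho_K\|\nu)\le3e^{-cK/\sqrt\kappa}\,\chi^2(\rho_0\|\nu).$$

For $\hat m=m$, part (a) and (6) give

$$\mathcal T\times\text{mean squared error}\le C\log(2\kappa)\,\Lambda(g).\tag{7}$$

A relaxation time of $1/\sqrt m$ yields only $C\|g\|^2/\sqrt m$ on the right. The quantity $\Lambda(g)$ is at most $2\|g\|^2/\sqrt m$, and can be smaller by a factor of order $\sqrt\kappa$. Part (b) provides burn-in. If $\rho_0\le M\nu$, part (a) holds without burn-in at the price of a factor $M$.

*Proof of Theorem 2.* Chernoff's bound holds for sampling without replacement [Ho63]. So a uniformly random subset of $[K]$ of a given size at least $K/2$ fails to be balanced with probability at most

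$$\sum_{j=0}^Je^{-|B_j|/16}\le2e^{-K/(64\sqrt\kappa)}=:\delta.$$

For $C_0$ large enough, $\delta\le1/K$.

(a) It suffices to treat each half of the run separately. Write a half as $y_1,\dots,y_n$ with $n\le\lceil K/2\rceil$, and let $t_k$ be the time used between $y_k$ and $y_{k+1}$. Given $\sigma$, each $y_k$ has law $\nu$. Define

$$h_n=g,\qquad h_k=g+P_{t_k}h_{k+1},\qquad V=\mathbb E\Big[\Big(\sum_kg(y_k)\Big)^2\,\Big|\,\sigma\Big].$$

Expanding the square gives

$$V=\sum_{k=1}^n\big(2\langle g,h_k\rangle-\|g\|^2\big).\tag{8}$$

The sum also has the martingale decomposition $h_1(y_1)+\sum_{k=2}^n[h_k(y_k)-P_{t_{k-1}}h_k(y_{k-1})]$, so

$$V=\|h_1\|^2+\sum_{k=2}^nN_{t_{k-1}}(h_k)^2.\tag{9}$$

The function $h_k$ depends only on $t_k,\dots,t_{n-1}$. Given their indices, the index of $t_{k-1}$ is uniform on the remaining ones, which form a uniformly random set of size at least $K/2$. Let $E_k$ be the event that this set is balanced, and let $E_1$ be the sure event. By (9), Lemma 3 and $S\preceq I$,

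$$\mathbb EV\ge c_0\sum_{k=1}^n\mathbb E\big[\mathbf 1_{E_k}\langle h_k,Sh_k\rangle\big].$$

In (8), use $2\langle g,h_k\rangle\le\frac{c_0}2\langle h_k,Sh_k\rangle+\frac2{c_0}\langle g,S^{-1}g\rangle$ on $E_k$, and $\|h_k\|\le n\|g\|$ off $E_k$. This gives

$$\mathbb EV\le\frac12\mathbb EV+\frac{2n}{c_0}\langle g,S^{-1}g\rangle+2n^2\delta\|g\|^2.$$

Since $n\delta\le1$, we get $\mathbb EV\le Cn\langle g,S^{-1}g\rangle$, which proves (a).

(b) Assume that $\chi^2(\rho_0\|\nu)<\infty$. Let $q_k=d\rho_k/d\nu-1$, so that $q_k=P_{\eta_{\sigma(k)}}q_{k-1}$. Let $F_k$ be the event that the indices unused after $k$ steps form a balanced set. Then $F_k\subset F_{k-1}$. Since $S\succeq1/(2\sqrt\kappa)$ on $L^2_0$, Lemma 3 gives

$$\mathbb E\big[\mathbf 1_{F_k}\|q_k\|^2\big]\le\Big(1-\frac{c_0}{2\sqrt\kappa}\Big)\mathbb E\big[\mathbf 1_{F_{k-1}}\|q_{k-1}\|^2\big].$$

Iterate up to $k=\lfloor K/2\rfloor$. The claim follows because $\mathbb P(F_k^c)\le\delta$ and $\|q_k\|$ is nonincreasing. ∎

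## 4 Effective sample size

### 4.1 Estimating the mean

For the coordinate functions, $\Lambda$ can be evaluated from the covariance $\Sigma$ of $\nu$ alone. Write $\ell_i(x)=x[i]-\mathbb E_\nu x[i]$.

**Theorem 3.** *We have*
$$\operatorname{tr}\Sigma^{3/2}\le\sum_{i=1}^d\langle\ell_i,A^{-1/2}\ell_i\rangle\le64\operatorname{tr}\Sigma^{3/2}.$$
*Consequently, in the setting of Theorem 2(a),*
$$\mathbb E\Big|\frac1K\sum_{k=1}^Kx_k-\mathbb E_\nu x\Big|^2\le\frac{C\sqrt L\operatorname{tr}\Sigma^{3/2}}K.$$

The left inequality is an equality for Gaussians. The thin-shell estimates of [CK26, L26] give $\sum_i\langle\ell_i,A^{-1}\ell_i\rangle\le2\operatorname{tr}\Sigma^2$. By Cauchy–Schwarz, this bounds our sum only by $(2\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^2)^{1/2}$. We need the following estimate at each scale, which is proved in Appendix C.

**Lemma 4.** *Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma$. For every $T>0$,*
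$$\sum_iR_T(\ell_i)\le50\sum_i\min\{\sigma_i^2,\sigma_i^4/T^2\}.$$

*Proof of Theorem 3.* The sum is invariant under rotations, so assume that $\Sigma$ is diagonal. The spectral measure of $A$ at $\ell_i$ has mass $\sigma_i^2$ and first moment $\|\nabla\ell_i\|^2=1$. Jensen's inequality gives $\langle\ell_i,A^{-1/2}\ell_i\rangle\ge\sigma_i^3$.

Integrating Lemma 4 in (3) gives the upper bound, with constant $200/\pi<64$.

Finally, the Cramér–Rao inequality gives $\Sigma^{-1}\preceq\mathbb E_\nu\nabla^2f\preceq LI$. Hence $\operatorname{tr}\Sigma/\sqrt L\le\operatorname{tr}\Sigma^{3/2}$, and we sum Theorem 2(a) over the coordinates. ∎

### 4.2 Comparison with other tunings and other dynamics

Consider ideal HMC whose times are drawn independently from a distribution $p$ with mean $\bar t\in(0,\infty)$. Let $v_p(g)$ be the asymptotic variance of $g\in L^2_0$ along its iterates, and define

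$$\operatorname{cost}_p(g)=\max\{\bar t,L^{-1/2}\}\cdot\max\{v_p(g),\|g\|^2\}.$$

When $\|g\|=1$, this is the integration time per effective sample. The first maximum charges each iteration for at least one integrator step of size $L^{-1/2}$. The second caps the effective sample size at the number of draws. Without that cap, a half-period on a one-dimensional Gaussian would have zero cost for odd observables, although the chain $x\mapsto-x$ never mixes. The bound (7) remains true under both conventions.

**Theorem 4.**

*(a) For every target, every $g\in L^2_0$ and every $p$, we have $\operatorname{cost}_p(g)\ge\Lambda(g)/2$.*

*(b) Let $\kappa>1$. For every $p$ there is a target $N(0,\omega^{-2})$ with $\omega^2\in[m,L]$ on which $\operatorname{cost}_p(x)$ is at least $(2/\pi^2)\log\kappa$ times the cost of the constant time $\pi/(2\omega)$.*

*(c) Let $(Y_t)_{t\in\mathbb R}$ be any stationary process with marginal $\nu$ and absolutely continuous paths, such that $\mathbb E[\dot Y_t\dot Y_t^\top\mid Y_t]\preceq I$ for almost every $t$. For every $g\in L^2_0$,*
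$$\frac{\|g\|^2}{\sqrt L}+\int_{\mathbb R}\big|\mathbb E\,g(Y_0)g(Y_t)\big|\,dt\ge\frac{c\,\Lambda(g)}{\log(2\kappa)}.$$

By (7) and part (a), the Chebyshev schedule is within $C\log(2\kappa)$ of every $p$, even one chosen with full knowledge of $f$ and $g$. By part (b), no fixed $p$ achieves a smaller order of ratio. Part (c) covers kinetic Langevin dynamics with any friction, partial refreshment, and the bouncy particle and zigzag processes. Measured by absolute autocovariance, none of them improves on (7) by more than $C\log^2(2\kappa)$.

*Proof.* (a) Let $P=\int P_t\,dp(t)$. Since $\omega=\frac2\pi\int_0^\infty\frac{T^2\omega^2}{1+T^2\omega^2}\frac{dT}{T^2}$, Lemma 1 gives $\int\omega\,ds_h\le\langle h,\sqrt Ah\rangle$. With (1) and $1-\cos z\le|z|$, this yields $I-P\preceq\bar t\sqrt A$. For a reversible chain [KV86],

$$v_p(g)+\|g\|^2=2\sup_h\big\{2\langle g,h\rangle-\langle h,(I-P)h\rangle\big\}.\tag{10}$$

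The choice $h=A^{-1/2}g/\bar t$ shows that $\operatorname{cost}_p(g)\ge\langle g,A^{-1/2}g\rangle$. Also $\operatorname{cost}_p(g)\ge\|g\|^2/\sqrt L$ by definition.

(b) Put $\beta(\omega)=\int(1-\cos\omega t)\,dp(t)$. Then $\int_0^\infty\beta(\omega)\omega^{-2}d\omega=\pi\bar t/2$, while $\int_{\sqrt m}^{\sqrt L}d\omega/\omega=\frac12\log\kappa$. So some $\omega\in[\sqrt m,\sqrt L]$ has $\beta(\omega)\le\pi\bar t\omega/\log\kappa$.

For this target, $(I-P)x=\beta(\omega)x$. By (10), $\operatorname{cost}_p(x)\ge\|x\|^2\log\kappa/(\pi\omega)$. The time $\pi/(2\omega)$ produces independent draws, at cost $\|x\|^2\pi/(2\omega)$.

(c) Let $\mathcal A$ denote the integral in the statement. The time shifts form a unitary group $e^{itD'}$. For $h\in C_c^\infty$, the hypothesis gives $\|h(Y_t)-h(Y_0)\|_{L^2}\le|t|\,\|\nabla h\|$, so $\|D'h(Y_0)\|_{L^2}\le\|\nabla h\|$. This is all that the upper bound in Lemma 1 uses. Applying that bound to $D'$ gives

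$$R_T(g)\le\int_{\mathbb R}\frac{e^{-|t|/T}}{2T}\,\mathbb E\,g(Y_0)g(Y_t)\,dt\le\frac{\mathcal A}{2T}.$$

Split (3) at $L^{-1/2}$ and at $T_0=m^{-1/2}$. The first part of the integral is at most $\|g\|^2/\sqrt L$, and the second is at most $\frac14\mathcal A\log\kappa$. Since $A\succeq m$, we have $R_T\le2(T_0/T)^2R_{T_0}$. So the third part is at most $2T_0R_{T_0}\le\mathcal A$. ∎

### 4.3 A polynomial gain over the known accelerated samplers

The schedule can beat every tuning of the standard accelerated samplers, even on a single observable.

**Proposition 5.** *Let $f(x)=\frac12(Lx[1]^2+mx[2]^2)$ and*
$$g(x)=(Lx[1]^2-1)+\kappa^{-1/4}(mx[2]^2-1).$$
*The right side of (7) is at most $C\log(2\kappa)/\sqrt L$. In contrast, the time average of $g$ has asymptotic variance at least $4\kappa^{1/4}/\sqrt L$ under kinetic Langevin dynamics with any constant scalar friction. The same holds for HMC with full or partial refreshment at any Poisson rate.*

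*Proof.* The two summands of $g$ are eigenfunctions of $A$, with eigenvalues $2L$ and $2m$ and variances $2$ and $2\kappa^{-1/2}$. Hence $\Lambda(g)\le7/\sqrt L$.

In each competing process, refreshment damps a velocity coordinate $v$ at a rate $\gamma>0$, and damps $v^2-1$ at a rate $\gamma'\in(0,2\gamma]$. For Langevin dynamics, $\gamma'=2\gamma$. For the update $v\mapsto\alpha v+\sqrt{1-\alpha^2}\,\xi$ at rate $r$, we have $\gamma=r(1-\alpha)$ and $\gamma'=r(1-\alpha^2)$.

Fix a coordinate with frequency $\omega$. Let $a,b,e$ be the covariances of $x_0^2$ with $x_t^2$, $x_tv_t$ and $v_t^2$, divided by $\operatorname{Var}(x_0^2)$. Then

$$\dot a=2b,\qquad\dot b=e-\omega^2a-\gamma b,\qquad\dot e=-2\omega^2b-\gamma'e,$$

with initial value $(1,0,0)$. The covariances between the two coordinates solve the same system from zero, so they vanish. The system is stable by the Routh–Hurwitz criterion, and integrating it gives $\int_0^\infty a\,dt=1/\gamma'+\gamma/(2\omega^2)$. The asymptotic variance is therefore at least

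$$\frac2\gamma+\frac{2\gamma}{m\sqrt\kappa}\ge\frac{4\kappa^{1/4}}{\sqrt L}.\qquad∎$$

## 5 Discussion and outlook

The Chebyshev schedule was designed for the worst Gaussian mode, but it accelerates every mode of every smooth strongly log-concave target. This offers an explanation for the experiments of [WW23], in which both the minimum and the mean effective sample size improved. The price is the logarithm in (6). If only worst-case mixing matters, tuned randomized HMC avoids that factor.

Our results concern the exact flow and measure cost by integration time. They do not bound the gradient complexity of a discretization, and the variance bound requires a stationary or warm start. Metropolis rejections can destroy acceleration when only the gradient is Lipschitz [B26]. We leave the following question open: under a Lipschitz Hessian, does a version of (7) hold for Metropolized leapfrog HMC, with cost measured in gradient evaluations?

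## A Proof of Lemma 1

For $h\in C_c^\infty(\mathbb R^d)$,

$$iDh=v\cdot\nabla h,\qquad D^2h=Ah-(v^\top\nabla^2h\,v-\Delta h).$$

Averaging over the Gaussian $v$ and using Bochner's formula gives

$$\|Dh\|_{L^2(\mu)}=\|\nabla h\|,\qquad\Pi D^2h=Ah,$$

$$\|D^2h\|_{L^2(\mu)}^2=\|Ah\|^2+2\,\mathbb E\|\nabla^2h\|_F^2\le3\|Ah\|^2.$$

These relations extend to the domain of $A$ by closure.

Put $X=T^2D^2$ and $B=T^2A$, and let $q=\langle g,X(I+X)^{-1}g\rangle$ be the middle term of the lemma. Then

$$q=\inf_{F\in\operatorname{Dom}D}\big\{\|g-F\|_{L^2(\mu)}^2+T^2\|DF\|_{L^2(\mu)}^2\big\}.$$

Restricting to $F=h(x)$ gives $q\le Q_T(g)$.

For the lower bound, take $h=(I+3B)^{-1}g$. The quadratic form of $X(I+X)^{-1}$ is nonnegative at $g-(I+X)h$. Expanding it gives

$$q\ge2\langle g,Xh\rangle-\langle h,Xh\rangle-\|Xh\|_{L^2(\mu)}^2\ge2\langle g,Bh\rangle-\langle h,Bh\rangle-3\|Bh\|^2.$$

The right side equals $\langle g,B(I+3B)^{-1}g\rangle$, which is at least $Q_T(g)/3$. ∎

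## B Proofs of lemmas in Section 3

In both proofs we rescale so that $L=1$.

### B.1 Proof of Lemma 2

Write $P=P_t$ and $N=N_t$. We first prove a gradient bound, and then use it as in the theory of quasi-compact operators [He93].

**Step 1: a gradient bound.** We claim that $P$ preserves $H^1(\nu)$ and that

$$\|\nabla Pg\|\le\tfrac23\|\nabla g\|+N(g).\tag{11}$$

By density, it suffices to treat $g\in C_c^\infty$. Let $x_s$ be the position of the flow started at $(x,v)$, and put $Z_s=\partial_xx_s-t^{-1}\partial_vx_s$. Then

$$Z_s=(1-s/t)I-\int_0^s(s-r)\nabla^2f(x_r)Z_r\,dr.$$

Comparison with the scalar integral equation gives $\|Z_s\|_{\rm op}\le\cosh s-t^{-1}\sinh s$ on $[0,t]$. The function $\cosh t-t^{-1}\sinh t$ is increasing and equals $0.664\ldots$ at $t=1.3$. So $\|Z_t\|_{\rm op}\le2/3$.

Gaussian integration by parts gives

$$\nabla Pg(x)=\mathbb E_v\big[Z_t^\top\nabla g(x_t)\big]+t^{-1}\mathbb E_v\big[v\,g(x_t)\big].$$

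The first term has norm at most $\frac23\|\nabla g\|$, by stationarity. By Bessel's inequality, $|\mathbb E_v[v\,g(x_t)]|^2\le\operatorname{Var}_v g(x_t)$, and the $\nu$-average of this variance is $N(g)^2$. Since $t\ge1$, (11) follows.

**Step 2: invariant subspaces.** Let $E$ be the spectral subspace of $P$ for $\{|\lambda|>5/6\}$. Let $F\subset E\cap H^1(\nu)$ be a finite-dimensional $P$-invariant subspace. Then $P$ is invertible on $F$, and $N(P^{-k}h)\le(6/5)^kN(h)$ for $h\in F$. Iterating (11) gives

$$\|\nabla h\|\le(2/3)^n\|\nabla P^{-n}h\|+\sum_{k=1}^n(2/3)^{k-1}(6/5)^kN(h).$$

Because $F$ is finite-dimensional, the first term is $O((4/5)^n)$. Hence

$$\|\nabla h\|\le6N(h)\le6\|h\|\qquad(h\in F).\tag{12}$$

Since $A$ has discrete spectrum, (12) bounds $\dim F$. Choose $F$ of maximal dimension.

**Step 3: $F=E$.** Suppose not. The space $H^1(\nu)\cap F^\perp$ is dense in $F^\perp$, so it contains some $z$ with a nonzero projection onto $E$. Let $\varrho>5/6$ be the largest modulus in the support of the spectral measure of $P$ at $z$. Put $z_n=P^nz/\|P^nz\|$.

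The spectral theorem gives $\|Pz_n\|\to\varrho$ and $\|(P^2-\varrho^2)z_n\|\to0$. By (11), $\|\nabla z_{n+1}\|\le\frac45\|\nabla z_n\|+\frac65$ for large $n$, so $(z_n)$ is bounded in $H^1(\nu)$. A subsequence therefore converges in $L^2(\nu)$ to a unit vector $z_\infty\in H^1(\nu)\cap F^\perp$ with $P^2z_\infty=\varrho^2z_\infty$. The space $F+\operatorname{span}\{z_\infty,Pz_\infty\}$ contradicts the maximality of $F$.

**Step 4: conclusion.** Write $g=h+h'$ with $h\in E$ and $h'\perp E$. By (2) and (12),

$$Q_1(g)\le\|h'\|^2+\|\nabla h\|^2\le\tfrac{36}{11}N(h')^2+36N(h)^2\le36N(g)^2.\qquad∎$$

### B.2 Proof of Lemma 3

Both sides are unchanged by adding a constant to $g$, so assume $g\in L^2_0$. For each $j$, let $t_j$ minimize $N_t(g)$ among the times with index in $B_j$. Since $|\mathcal I\cap B_j|\ge2^{-j}K/16$, it suffices to show that

$$\langle g,Sg\rangle\le C\sum_{j=0}^J2^{-j}N_{t_j}(g)^2.\tag{13}$$

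On $B_0$ we have $3/4\le r_k\le1$, so $1\le t_0\le\pi/\sqrt6<1.3$. On $B_j$ with $j\ge1$, (5) and $\hat m\le4^{-j}$ give $4^{-j-1}\le r_k\le4^{-j+1}$. Thus $2^{j-1}\le t_j\le3\cdot2^j$ for all $0\le j\le J$.

Let $\lambda\ge m$ be an eigenvalue of $A$. Either $\lambda>1$, or $2^{-j-1}<\sqrt\lambda\le2^{-j}$ for some $0\le j\le J$. Taking $j=0$ in the first case, we have in both cases

$$\frac{\sqrt\lambda}{1+\sqrt\lambda}\le5\cdot2^{-j}\frac{4^j\lambda}{1+4^j\lambda}.$$

With Lemma 1, this gives

$$\langle g,Sg\rangle\le5\sum_{j=0}^J2^{-j}Q_{2^j}(g)\le15\int w\,ds_g,\qquad w(\omega):=\sum_{j=0}^J2^{-j}\min\{1,4^j\omega^2\}.$$

For $\omega>1$, we have $w(\omega)\le2\le4\omega^2/(1+\omega^2)$. By Lemmas 1 and 2, this range contributes at most $4Q_1(g)\le144N_{t_0}(g)^2$ to $\int w\,ds_g$.

For $\omega\le1$, let $j\le J$ be the largest index with $\omega\le2^{-j}$. The terms of $w$ up to index $j$ sum to at most $2\cdot2^j\omega^2$. If $j<J$, then $\omega>2^{-j-1}$, and the later terms sum to at most $2^{-j}\le4\cdot2^j\omega^2$. Since $t_j\omega\le3<\pi$ and $t_j\ge2^{j-1}$,

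$$w(\omega)\le6\cdot2^j\omega^2\le C\,2^{-j}\sin^2(t_j\omega).$$

Integrating and using (1) proves (13). ∎

## C Proof of Lemma 4

Center $\nu$ and put $s=T^2$. By (2), we must show that every $u\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ satisfies

$$\mathbb E_\nu\big[2\,x\cdot u-|u|^2-s\|\nabla u\|_F^2\big]\le50\sum_i\min\{\sigma_i^2,\sigma_i^4/s\}.\tag{14}$$

We prove this for all centered log-concave densities. The inequality is preserved under weak convergence together with convergence of the covariances. By smoothing, truncating and recentering, we may therefore assume that $\nu$ has density $e^{-f}$ on a bounded open convex set $\Omega$, with $f$ smooth and convex near $\bar\Omega$.

We use four known facts about the moment map of such a measure. The cited statements for $\Sigma=I$ transfer to general $\Sigma$ by a linear change of variables.

1. [CEK15, K14, F19] There is a smooth convex $\psi$ such that $\nabla\psi:\mathbb R^d\to\Omega$ is a diffeomorphism and $x=\nabla\psi(y)\sim\nu$ when $y\sim e^{-\psi}$. The matrix $H=\nabla^2\psi(y)$ is positive definite and bounded, $\mathbb EH=\Sigma$, and $\mathbb E[x\cdot u]=\mathbb E\operatorname{tr}(H\nabla u(x))$.

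2. [CK26, (9) and Lemma 3.1] Let $\Gamma(a,b)=\nabla_ya^\top H^{-1}\nabla_yb$. There is a diffusion operator $\mathcal L$ with $\mathbb E[a\,\mathcal Lb]=-\mathbb E\,\Gamma(a,b)$ whenever $a,b$ are smooth and $a$ has compact support. Entrywise,
$$\mathcal LH+H=H\nabla^2f(x)H+\Xi,\qquad\Xi_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH),$$
and both matrices on the right are positive semidefinite.

3. [CK26, Lemma A.1] There are cutoffs $\zeta_n\in C_c^\infty(\mathbb R^d)$ with $0\le\zeta_n\le1$, $\zeta_n\to1$ almost everywhere, and $\mathbb E\,\Gamma(\zeta_n,\zeta_n)\to0$.

4. [L26, Theorem 2.5] For symmetric $B$, we have $\mathbb E\operatorname{tr}(BHBH)\le2\operatorname{tr}(B\Sigma B\Sigma)$.

The idea is to split $H$ at the scale $s$ and to integrate its large part by parts once more. Define

$$W=H(H+sI)^{-1},\qquad M=HW,\qquad Z=\mathbb E\operatorname{tr}M.$$

Then $H=M+sW$, $sW^2\preceq M$ and $W^2H\preceq M$. We will show that

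$$\mathbb E\operatorname{tr}(M\nabla u)\le\big(24Z\,\mathbb E|u|^2\big)^{1/2},\tag{15}$$

$$Z\le2\sum_i\min\{\sigma_i^2,\sigma_i^4/s\}.\tag{16}$$

By Fact 1, (15) and completing two squares, the left side of (14) is at most $24Z+s\,\mathbb E\operatorname{tr}W^2\le25Z$. So (15) and (16) imply the lemma.

For pointwise calculations, we use an orthonormal basis in which $H=\operatorname{diag}(\lambda_i)$ at the given point. We write $w_i=\lambda_i/(\lambda_i+s)$ and $\psi_{ijk}=\partial_i\partial_j\partial_k\psi$. In this basis,

$$\operatorname{tr}(W^2\Xi)=\sum_{i,j,k}\lambda_iw_i^2\,\frac{\psi_{ijk}^2}{\lambda_i\lambda_j\lambda_k}.\tag{17}$$

**Step 1: a weighted bound on third derivatives.** Let $\zeta=\zeta_n$ and define

$$X_n=\mathbb E\,\zeta^2\operatorname{tr}\big[W^2(H\nabla^2fH+\Xi)\big],\qquad\varepsilon_n=\mathbb E\big[\Gamma(\zeta,\zeta)\operatorname{tr}H\big].$$

Then $X_n$ is finite and $\varepsilon_n\to0$. By Fact 2,

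$$X_n=\mathbb E\,\zeta^2\operatorname{tr}(W^2H)-\mathbb E\,\zeta^2\sum_{i,j}\Gamma\big((W^2)_{ij},H_{ij}\big)-2\,\mathbb E\,\zeta\sum_{i,j}(W^2)_{ij}\Gamma(\zeta,H_{ij}).$$

The first term is at most $Z$. The sum in the second term equals $\sum_{i,j,k}\theta_{ij}\psi_{ijk}^2/\lambda_k$, where $\theta_{ij}$ is the divided difference of $\lambda\mapsto\lambda^2/(\lambda+s)^2$ at $\lambda_i,\lambda_j$. This function is increasing, so the sum is nonnegative. For the third term, Cauchy–Schwarz and (17) give

$$\Big(\sum_{i,k}\frac{w_i^2\psi_{iik}\,\partial_k\zeta}{\lambda_k}\Big)^2\le\Gamma(\zeta,\zeta)\Big(\sum_iw_i^2\lambda_i\Big)\sum_{i,k}\frac{w_i^2\psi_{iik}^2}{\lambda_i\lambda_k}\le\Gamma(\zeta,\zeta)\operatorname{tr}(H)\operatorname{tr}(W^2\Xi).$$

Hence $X_n\le Z+2\sqrt{\varepsilon_nX_n}$, and $\limsup_nX_n\le Z$.

**Step 2: proof of (15).** Regard $G=\zeta M$ as a function of $x$. It is symmetric and has compact support in $\Omega$. For a smooth compactly supported vector field $b$, put $\nabla^*b=b\cdot\nabla f-\operatorname{div}b$. Integration by parts gives

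$$\mathbb E(\nabla^*b)^2=\mathbb E\Big[b^\top\nabla^2f\,b+\sum_{j,k}\partial_{x_j}b_k\,\partial_{x_k}b_j\Big].$$

Apply this to the columns $G_i$ of $G$ and sum over $i$. The first terms add up to $\zeta^2\operatorname{tr}(W^2H\nabla^2fH)$. At the given point $\partial_{x_j}=\lambda_j^{-1}\partial_{y_j}$, so the second terms add up to

$$\sum_{i,j,k}\frac{\partial_{y_j}G_{ki}\,\partial_{y_k}G_{ji}}{\lambda_j\lambda_k}\le\sum_{i,j,k}\frac{(\partial_{y_j}G_{ki})^2}{\lambda_j\lambda_k}.\tag{18}$$

Differentiating $M=H-sI+s^2(H+sI)^{-1}$ gives

$$\partial_{y_j}M_{ki}=\big[1-(1-w_k)(1-w_i)\big]\psi_{ijk}.$$

The bracket lies in $[0,w_i+w_k]$. Since $w_i$ increases with $\lambda_i$,

$$\lambda_i(w_i+w_k)^2\le4\big(\lambda_iw_i^2+\lambda_jw_j^2+\lambda_kw_k^2\big).$$

By the symmetry of $\psi_{ijk}$ and (17),

$$\sum_{i,j,k}\frac{(\partial_{y_j}M_{ki})^2}{\lambda_j\lambda_k}\le12\operatorname{tr}(W^2\Xi).$$

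By the product rule and $M\preceq H$, the right side of (18) is at most $24\zeta^2\operatorname{tr}(W^2\Xi)+2\Gamma(\zeta,\zeta)\operatorname{tr}H$. Therefore $\sum_i\mathbb E(\nabla^*G_i)^2\le24X_n+2\varepsilon_n$, and

$$\mathbb E\operatorname{tr}(G\nabla u)=\sum_i\mathbb E[u_i\,\nabla^*G_i]\le\big((24X_n+2\varepsilon_n)\,\mathbb E|u|^2\big)^{1/2}.$$

Letting $n\to\infty$ proves (15).

**Step 3: proof of (16).** Let $B$ be the projection onto the eigenvectors of $\Sigma$ with $\sigma_i^2\le s$. Split $H=H_1+H_2$, where $H_1=H^{1/2}(I-B)H^{1/2}$ and $H_2=H^{1/2}BH^{1/2}$. Since $W\preceq I$,

$$\operatorname{tr}M=\operatorname{tr}(WH_1)+\operatorname{tr}(WH_2)\le\operatorname{tr}H_1+\frac s2\operatorname{tr}W^2+\frac1{2s}\operatorname{tr}H_2^2.$$

The middle term is at most $\frac12\operatorname{tr}M$. Hence

$$\operatorname{tr}M\le2\operatorname{tr}\big((I-B)H\big)+s^{-1}\operatorname{tr}(BHBH).$$

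Taking expectations and using Facts 1 and 4 gives (16). ∎
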